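# Scale Continuity of Graph Neural Networks Follows from the Product Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Koke et al. (2026) proved that graph neural networks with Laplace-transform propagation embed a graph and its coarsening close together whenever the two heat kernels are close. Their proof tracks the error between the two graphs through the layers, separately for spectral and for message passing networks. We give a shorter proof that covers both at once. The network on the coarse graph is exactly the network on the fine graph, run with different propagation matrices. Being composed of bilinear and Lipschitz maps, a network is Lipschitz in those matrices on bounded sets. The theorem follows, without the original assumption that messages are bounded.

## 1 Introduction

A graph neural network (GNN) applies one set of parameters to graphs of every size, so it is natural to ask when different graphs receive similar embeddings. Guarantees are known for perturbed edge weights (Gama et al., 2020), for graphs that are close as graphons (Ruiz et al., 2020; Levie, 2023), and for certain coarsenings (Koke et al., 2023; Joly & Keriven, 2024). Levin et al. (2025) identify a pattern behind many such results: identify small inputs with large ones, then check continuity. Appendix A describes what we take from these works.

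Koke et al. (2026) study graphs that describe one object at two resolutions. They show that standard GNNs can embed such graphs far apart, and propose propagating along Laplace transforms of the heat kernel instead. Their main result, Theorem 7.1, bounds the resulting difference of embeddings by an integrated difference of heat kernels.

We reprove this theorem by applying the pattern above to the propagation matrices. Our **contributions** are these:

- An **exact identity** removes the coarse graph before any estimate is made.
- The **product and chain rules** then give the bound for both architectures, for mixtures of them, and for unbounded messages.
- Separately from the proof, examples show that the **constant has to depend on more than the learned parameters**.

The whole proof is in Appendix B and uses none of the cited results.

## 2 Graphs, Coarsenings and Networks

We work in the setting of Koke et al. (2026).

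### 2.1 Graphs at Two Resolutions

A graph $G$ has a finite node set $V$, node masses $\mu_v>0$ and symmetric edge weights $A_{vu}\ge 0$. Put $m=\sum_v\mu_v$ and $\mu_{\min}=\min_v\mu_v$. A signal $Z$ assigns a row vector $Z_v$ to each node. With $|\cdot|$ the Euclidean norm, set

$$\|Z\|^2=\sum_v\mu_v|Z_v|^2,\qquad (LZ)_v=\frac1{\mu_v}\sum_uA_{vu}(Z_v-Z_u).$$

Matrices acting on nodes carry the induced operator norm. The Laplacian $L$ is self-adjoint and non-negative, so $\|e^{-tL}\|\le1$ for $t\ge0$.

A coarsening $\underline G$ is given by a surjection $\pi:V\to\underline V$, whose fibres we call clusters. Its masses are $\underline\mu_a=\sum_{\pi v=a}\mu_v$ and its Laplacian is $\underline L$. Its edge weights are usually sums of fine edge weights, but our proof allows any choice. Signals are lifted and averaged by

$$(J^\uparrow Y)_v=Y_{\pi v},\qquad (J^\downarrow Z)_a=\frac1{\underline\mu_a}\sum_{\pi v=a}\mu_vZ_v .$$

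The lift $J^\uparrow$ is an isometry with adjoint $J^\downarrow$. Hence both have norm one, and $J^\downarrow J^\uparrow=I$.

### 2.2 Networks with Laplace-Transform Propagation

**Layers:** Let $P=(P_i)_i$ be a finite tuple of $V\times V$ matrices, and put $\|P\|=\max_i\|P_i\|$. A *spectral layer* and a *message passing layer* are, respectively, the maps

$$Z\mapsto\rho\Big(\sum_iP_iZW_i\Big),\qquad Z\mapsto\Big(\sum_u[P_i]_{vu}\,\phi(Z_v,Z_u)\Big)_{v\in V}.$$

The $W_i$ are weight matrices and $\phi$ is a Lipschitz message function. The map $\rho$ is Lipschitz and is applied at each node, for instance a bias followed by a ReLU. These data, and the index $i$ in the second formula, may vary between layers.

**Networks:** A *network* is a finite sequence of layers, the first of which is spectral. We write $\Xi(P,X)$ for its output on the input signal $X$. This includes both architectures of Koke et al., since their message passing networks begin with the spectral layer $X\mapsto P_iX$.

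**Propagation and readout:** Fix finite signed measures $\hat\psi_i(t)\,dt$ on $[0,\infty)$, with Dirac masses allowed, and write $|\hat\psi_i(t)|\,dt$ for their total variations. Put

$$\psi_i(L)=\int_0^\infty e^{-tL}\hat\psi_i(t)\,dt,\qquad \psi(L)=(\psi_i(L))_i .$$

(Complex measures and features need no change in the proof.) With the readout $\Omega(Z)_j=\sum_v\mu_v|Z_{vj}|$, and its analogue on $\underline G$, the two latent embeddings are

$$F=\Omega\big(\Xi(\psi(L),X)\big),\qquad \underline F=\Omega\big(\Xi(\psi(\underline L),J^\downarrow X)\big).$$

## 3 The Reduction: Coarsening as Substitution

The definition of $\Xi(P,X)$ does not require $P$ to come from a Laplacian. We may therefore run the network on $G$ with matrices that average, propagate on $\underline G$, and lift back. Doing so reproduces the coarse network exactly:

**Lemma 3.1.** *Let $\underline P$ be any tuple of $\underline V\times\underline V$ matrices, and let $Q_i=J^\uparrow\underline P_iJ^\downarrow$. Then for every signal $X$ on $G$,*

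$$\Xi(Q,X)=J^\uparrow\,\Xi(\underline P,J^\downarrow X).$$

See Appendix B.1 for the proof. The input on the left is $X$ itself. Thus the fine and coarse networks are values of one function, $\Xi(\cdot,X)$, at two points.

## 4 The Estimate: Bilinear and Lipschitz Maps

It remains to see that this function is Lipschitz. A spectral layer is a bilinear map of $(P,Z)$ followed by a Lipschitz map. A message passing layer has the same two parts in the opposite order: forming the messages is Lipschitz, and summing them against $P_i$ is bilinear. The product and chain rules then give the following (Appendix B.2):

**Lemma 4.1.** *For every $c\ge0$ there is a constant $\ell$ such that*

$$\|\Xi(P,X)-\Xi(Q,X)\|\le\ell\,\|P-Q\|\qquad\text{whenever }\|P\|,\|Q\|\le c .$$

*It depends only on the layers, on upper bounds for $c$, $\|X\|$ and $m$, and, if there is a message passing layer, on a lower bound for $\mu_{\min}$.*

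## 5 The Result: Continuity Across Resolutions

### 5.1 The Guarantee

Together, the two lemmas yield the main theorem of Koke et al. (2026):

**Theorem 5.1.** *For every network, graph $G$, coarsening $\underline G$ and input $X$,*

$$|F-\underline F|\le C_\theta\,\Delta,\qquad \Delta:=\max_i\int_0^\infty|\hat\psi_i(t)|\,\big\|e^{-tL}-J^\uparrow e^{-t\underline L}J^\downarrow\big\|\,dt .$$

*Here $C_\theta=\sqrt m\,\ell$, where $\ell$ is the constant of Lemma 4.1 for $c=\max_i\int_0^\infty|\hat\psi_i(t)|\,dt$. At the node level,*

$$\big\|\Xi(\psi(L),X)-J^\uparrow\Xi(\psi(\underline L),J^\downarrow X)\big\|\le\ell\,\Delta .$$

The deduction is in Appendix B.3. The constant depends neither on the edge weights nor on the clusters.

In particular, let the edge weights vary so that the heat kernel difference tends to zero for each $t>0$. This happens when the weights inside connected clusters are scaled to infinity (Koke, 2026). The difference has norm at most $2$. So if no $\hat\psi_i$ has an atom at $0$, dominated convergence gives $F\to\underline F$.

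Omitting Lemma 3.1 from the proof gives their companion result:

**Corollary 5.2.** *For two graphs with the same nodes, masses and input,*

$$|F_1-F_2|\le C_\theta\max_i\int_0^\infty|\hat\psi_i(t)|\,\|e^{-tL_1}-e^{-tL_2}\|\,dt .$$

### 5.2 The Constant

The original statement mentions only that $C_\theta$ depends on the learned parameters. The constants in the original proof also involve $\|X\|$ and $m$, as they must (Appendix C.1).

**Spectral networks:** Our constant involves no further data of the graph. Appendix B.2 also recovers the explicit node-level constant.

**Message passing networks:** If all masses are at least $1$, as with unit masses or atomic charges, again no further data enter. For arbitrary masses our constant involves $\mu_{\min}$.

The same dependence is implicit in Appendix F.1.2 of Koke et al. There a row sum $\sum_a|E_{va}|$ is bounded by an unspecified multiple of $\|E\|$, and for general $E$ the best multiple is $\sqrt{m/\mu_v}$. No proof can give a constant that is uniform over all masses:

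**Proposition 5.3.** *There is a fixed message passing network, with a bounded Lipschitz message function, for which $|F-\underline F|/\Delta$ is unbounded over graphs, coarsenings and inputs with $m=1$ and $\|X\|\le17$.*

The example is in Appendix C.2. It plays no part in the proof of Theorem 5.1.

## 6 Discussion

The original proof derives one cross-resolution error recursion per architecture and carries $J^\uparrow$ and $J^\downarrow$ through both. For message passing it also estimates sums over mixed fine and coarse indices, assumes bounded messages, and treats the initial error separately. Two more recursions handle graphs on a common node set.

After Lemma 3.1, no estimate on a layer involves two graphs, and there is no initial error. All four recursions are replaced by the product and chain rules. Scale continuity is thus ordinary stability under a change of propagation matrices.

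## Appendix A Discussion of Earlier Work

**Graph Neural Networks Are Not Continuous Across Graph Resolutions (Koke et al., 2026):** The architectures, Theorem 5.1 and Corollary 5.2 are due to this paper. The case of spectral resolvent filters goes back to Koke et al. (2023). We keep three of their elementary observations: node-wise maps commute with lifting, lifting preserves the readout, and the norm may be moved inside the Laplace integral. What we replace is the layer analysis in their Appendices E and F.

**On Transferring Transferability (Levin et al., 2025):** This work derives transferability from compatibility with embeddings between sizes together with local Lipschitz continuity. Its Proposition 5.1 notes that both properties survive composition. Our two lemmas follow this plan. What we add is that the plan applies to weighted coarsenings once the propagation matrices are taken as the variable, even for non-lifted inputs and general Lipschitz messages.

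**A Graphon-Signal Analysis of Graph Neural Networks (Levie, 2023):** Here message passing is shown to commute with passing from a graph to its step graphon, as Ruiz et al. (2020) showed for spectral networks. Lemma 3.1 is a finite, weighted version of that idea. Levie also proves a size-independent Lipschitz bound in cut distance. It concerns messages that are finite sums of products of a receiver function and a sender function, so it does not conflict with Proposition 5.3.

**Graph Coarsening with Message-Passing Guarantees (Joly & Keriven, 2024):** These authors also view lifted coarse propagation as a matrix on the fine graph. Their bounds concern a specially chosen coarse matrix and signals in a preserved subspace. The underlying algebra is classical: the cluster-sum identity in Appendix B.1 is the lumpability condition for Markov chains (Kemeny & Snell, 1960).

## Appendix B Proof of the Main Theorem

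### B.1 Substitution and Proof of Lemma 3.1

Run the network with $(Q,X)$ on $G$ and with $(\underline P,J^\downarrow X)$ on $\underline G$. We show that after each layer the fine signal is the lift of the coarse one. Let $Z$ and $Y$ be the fine and coarse inputs to a layer.

At a spectral layer we have $J^\downarrow Z=Y$. This holds by definition in the first layer, and because $Z=J^\uparrow Y$ in later ones. Hence $Q_iZ=J^\uparrow\underline P_iY$. The remaining operations act node by node, so they commute with $J^\uparrow$.

A message passing layer is never first, so there $Z=J^\uparrow Y$. The entries $[Q_i]_{vu}=[\underline P_i]_{\pi v,\pi u}\,\mu_u/\underline\mu_{\pi u}$ sum to $[\underline P_i]_{\pi v,a}$ as $u$ runs over the cluster $a$. Therefore

$$\sum_u[Q_i]_{vu}\,\phi(Y_{\pi v},Y_{\pi u})=\sum_a[\underline P_i]_{\pi v,a}\,\phi(Y_{\pi v},Y_a),$$

which is the coarse output at $\pi v$. ∎

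### B.2 Composition and Proof of Lemma 4.1

Say that a function $Z(P)$ on the ball $\|P\|\le c$ has *type* $(s,\ell)$ if it is bounded in norm by $s$ and is $\ell$-Lipschitz. The constant function $X$ has type $(\|X\|,0)$. For $Z$ of type $(s,\ell)$ we have two standard rules:

- *Chain rule.* If $f$ is $k$-Lipschitz, then $f(Z(P))$ has type $(ks+\|f(0)\|,\ k\ell)$.
- *Product rule.* If $\beta$ is bilinear with norm at most $k$, then $\beta(P,Z(P))$ has type $(kcs,\ k(c\ell+s))$.

It therefore suffices to write each layer in terms of such maps, with $k$ and $\|f(0)\|$ depending only on the stated quantities.

**Spectral layers:** The map $\beta(P,Z)=\sum_iP_iZW_i$ has norm at most $\sum_i\|W_i\|$. It is followed by $f=\rho$, with $k=\operatorname{Lip}(\rho)$ and $\|f(0)\|=\sqrt m\,|\rho(0)|$.

**Message passing layers:** Give arrays $\Phi=(\Phi_{vu})$ the norm $\|\Phi\|^2=\sum_{v,u}\mu_v\mu_u|\Phi_{vu}|^2$. The map $f(Z)_{vu}=\phi(Z_v,Z_u)$ satisfies

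$$|f(Z)_{vu}-f(Z')_{vu}|\le\operatorname{Lip}(\phi)\big(|Z_v-Z'_v|+|Z_u-Z'_u|\big).$$

So we may take $k=2\sqrt m\operatorname{Lip}(\phi)$, and $\|f(0)\|=m\,|\phi(0,0)|$.

It is followed by $\beta(P,\Phi)_v=\sum_u[P_i]_{vu}\Phi_{vu}$, which is the value at $v$ of the signal $P_i\Phi_{v\cdot}$. Hence

$$\|\beta(P,\Phi)\|^2\le\sum_v\|P_i\Phi_{v\cdot}\|^2\le\|P\|^2\sum_v\|\Phi_{v\cdot}\|^2\le\mu_{\min}^{-1}\,\|P\|^2\,\|\Phi\|^2 .\qquad∎$$

*Remark (explicit constant).* Take $K$ spectral layers with $\operatorname{Lip}(\rho)\le1$, $\sqrt m\,|\rho(0)|\le B$, $\sum_i\|W_i\|\le W$ and $cW>1$. Each sends $(s,\ell)$ to $(cWs+B,\ cW\ell+Ws)$, so one may take

$$\ell=Kc^{K-1}W^K\Big(\|X\|+\frac B{cW-1}\Big).$$

This is the constant in Appendix F.1.1 of Koke et al., except that the exponents of $c$ and $W$ are interchanged there. A single linear layer shows that the factor $W^K$ is needed.

### B.3 Readout and Proof of Theorem 5.1

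Put $P_i=\psi_i(L)$ and $Q_i=J^\uparrow\psi_i(\underline L)J^\downarrow$. The triangle inequality for integrals gives $\|P\|,\|Q\|\le c$ and $\|P-Q\|\le\Delta$. By Lemmas 3.1 and 4.1,

$$\big\|\Xi(\psi(L),X)-J^\uparrow\Xi(\psi(\underline L),J^\downarrow X)\big\|=\|\Xi(P,X)-\Xi(Q,X)\|\le\ell\,\Delta .$$

Masses add over clusters, so $\Omega(J^\uparrow Y)=\Omega(Y)$. By the triangle and Cauchy–Schwarz inequalities,

$$|\Omega(Z)-\Omega(Z')|\le\sum_v\mu_v|Z_v-Z'_v|\le\sqrt m\,\|Z-Z'\| .$$

Hence $|F-\underline F|\le\sqrt m\,\ell\,\Delta$. For Corollary 5.2, take $P=\psi(L_1)$ and $Q=\psi(L_2)$ instead. ∎

## Appendix C Further Discussion of the Constant

In both examples the only propagation matrix is $P=e^{-L}$. Thus $\Delta=\|P-Q\|$ with $Q=J^\uparrow e^{-\underline L}J^\downarrow$.

### C.1 Dependence on the Input and the Total Mass

Merge the two nodes of a two-node graph with equal masses. Take $X=(x,-x)$ and the single layer $X\mapsto PX$. If $\lambda$ is the second eigenvalue of $L$, then $\Delta=e^{-\lambda}$, $\underline F=0$ and $F=m|x|e^{-\lambda}$. So $|F-\underline F|=\sqrt m\,\|X\|\,\Delta$.

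### C.2 Small Masses and Proof of Proposition 5.3

We arrange for $P-Q$ to have small norm because its signs cancel, and then choose messages that match those signs.

**Graphs:** For $j\ge1$ put $n=32^j$, $\varepsilon=4^{-j}$ and

$$S=\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes(5j-1)}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad R=S/n .$$

The $n\times n$ matrix $S$ is symmetric, with entries $\pm1$ and zero row sums, and $\|R\|=\sqrt{2/n}$.

Let $G$ have nodes $(a,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$, each of mass $1/(2n)$. For a parameter $\omega>0$, join distinct nodes $(a,\sigma)$ and $(b,\tau)$ with weight

$$\frac{2+(\sigma+\tau)S_{ab}}{4n^2}+\frac{\omega}{4n}\mathbf 1_{a=b}\ \ge 0 .$$

Coarsen by forgetting $\sigma$ and summing edge weights. Write signals as $g_a+\sigma h_a$, and let $\bar g$ be the mean of $g$. In the orthogonal coordinates $(g,h)$,

$$\underline Lg=2(g-\bar g),\qquad L=\begin{pmatrix}\underline L&-R\\-R&2+\omega\end{pmatrix},\qquad Q=\begin{pmatrix}e^{-\underline L}&0\\0&0\end{pmatrix}.$$

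Diagonalizing $R$ splits $L$ into $2\times2$ blocks. The constant vector gives $\operatorname{diag}(0,2+\omega)$. A mean-zero eigenvector with eigenvalue $r$ gives $\left(\begin{smallmatrix}2&-r\\-r&2+\omega\end{smallmatrix}\right)$. One eigenvalue of this block exceeds $\omega$. The other is $2-r^2/\omega+O(\omega^{-2})$, with unit eigenvector $(1,r/\omega)+O(\omega^{-2})$. Hence, for fixed $j$ and $\omega\to\infty$,

$$\omega(P-Q)\longrightarrow e^{-2}\begin{pmatrix}R^2&R\\R&0\end{pmatrix}.\tag{1}$$

The limit is non-zero and has norm at most $2e^{-2}\|R\|<n^{-1/2}$. So $0<\Delta\le1/(\omega\sqrt n)$ for large $\omega$.

**Network:** Let $Y_1,\dots,Y_n$ list the points of the grid

$$\Gamma_j=4^{-j}\{2^j+1,\dots,2^{j+1}\}^5\subset[0,1]^5 .$$

For all $j$ simultaneously, prescribe

$$\phi(Y_a,Y_b)=\varepsilon\,(S_{ab}-e^{-2}S_{aa}).$$

These values have modulus at most $2\varepsilon$, and each point of $\Gamma_j$ is at distance at least $\varepsilon$ from every other point of $\bigcup_k\Gamma_k$. So $\phi$ is $4$-Lipschitz on the prescribed pairs $p$, for the metric $d((x,y),(x',y'))=|x-x'|+|y-y'|$. The truncated formula of McShane (1934),

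$$z\mapsto\min\Big\{1,\ \inf_p\big[\phi(p)+4d(z,p)\big]\Big\},$$

extends it to a bounded $4$-Lipschitz function on $\mathbb R^5\times\mathbb R^5$.

The network consists of the initial pass $X\mapsto PX$ and one message passing layer $T$ with this $\phi$. It does not depend on $j$ or $\omega$. As input take $X=J^\uparrow e^{\underline L}Y$. Then $QX=J^\uparrow Y$ and $\|X\|\le e^2\sqrt5<17$.

**Embeddings:** On $\underline G$ the initial pass produces $Y$. Put $g^a_b=\phi(Y_a,Y_b)$. Since $e^{-\underline L}$ fixes constants and multiplies mean-zero vectors by $e^{-2}$, the coarse output at $a$ is $[e^{-\underline L}g^a]_a=0$. Thus $\underline F=0$.

For the same reason, $T(J^\uparrow Y)_{(a,\sigma)}=[(P-Q)J^\uparrow g^a]_{(a,\sigma)}$. As $[Rg^a]_a=\varepsilon$, the limit (1) gives

$$\omega\,T(J^\uparrow Y)_{(a,\sigma)}\longrightarrow e^{-2}\big([R^2g^a]_a+\sigma\varepsilon\big).$$

Averaging absolute values over $\sigma=\pm1$ and using $e^{-2}>1/8$, we get $\Omega(T(J^\uparrow Y))\ge\varepsilon/(8\omega)$ for large $\omega$.

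The actual input to $T$ is $PX$. Put $\eta_v=|(PX-J^\uparrow Y)_v|$, so that $\|\eta\|\le17\Delta$. The masses are equal, so the heat kernel $P$ is doubly stochastic, and

$$|F-\Omega(T(J^\uparrow Y))|\le4\sum_{v,u}\mu_vP_{vu}(\eta_v+\eta_u)=8\sum_v\mu_v\eta_v\le136\,\Delta .$$

For each $j$ and all sufficiently large $\omega$ we conclude that

$$\frac{|F-\underline F|}{\Delta}\ge\frac{\varepsilon\sqrt n}{8}-136=\frac{2^{j/2}}8-136 ,$$

which is unbounded in $j$. ∎
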